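# Core-Sets under Retraining: The Effective Dimension of a Learned Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-set active learning labels the point farthest from the labelled set, measuring distance in a feature space that is learned again after every round. Its covering guarantee, however, concerns one fixed metric. We ask what retraining costs when the features are a linear layer with $d$ inputs and $k$ outputs.

With a frozen layer, $O(\delta^{-k})$ greedy queries bring the covering radius below $\delta$. We show that a retrained layer can require order $\delta^{-\gamma}$ queries, where
$$\gamma=d-\frac{d-k}{2^k},$$
and that this exponent is exact whenever $d-k\ge 7k2^k$. Each additional output therefore roughly halves what dimension reduction saves. The upper bound is a sharp incidence theorem for points and real affine subspaces of codimension $k$.

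## 1 Introduction

Sener and Savarese (2018) bound the core-set loss of a labelled set through its covering radius, and reduce that radius by solving a k-Center problem. Their distance is computed from the last fully connected layer of a network that is retrained after each batch. A set that covers the pool in one round may fail to cover it in the next. This leads to the question: *how many labels can the greedy algorithm spend before it covers the pool in its own current metric?*

If arbitrary 1-Lipschitz features may be chosen after each query, the answer is the packing number $\delta^{-d}$ of the input space. The single feature "distance to the labelled set" already forces this. The first substantial case is a retrained linear layer on a fixed representation, and this is the case we study.

We construct a pool on which the greedy algorithm needs order $\delta^{-\gamma}$ queries. We then show that, when $d$ is large compared with $k$, no pool or retraining rule gives a larger exponent. The proof views a query, together with the kernel of the current layer, as a flat that avoids all earlier queries.

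## 2 Related Work

Our work differs from earlier analyses in that (i) the metric changes between rounds, and (ii) the resulting incidence bound is sharp in arbitrary codimension, given sufficient ambient dimension.

**Core-Set Selection** In a fixed metric, farthest-first traversal is a 2-approximation for k-Center (Gonzalez, 1985). Equilbey (2026) examines what the core-set bound requires of the distance. Chilamkur and Hochbaum (2026) compare feature spaces experimentally. One of theirs is a linear discriminant projection refitted at every step, which after normalization is an instance of our model. We know of no earlier query bound for this model beyond the packing bound.

**Point–Line Separation** Suppose each of $n$ points in a unit cube has a line through it that is $\delta$-far from the other points. In the plane, Cohen, Pohoata and Zakharov (2024) proved $n\le\delta^{-3/2-o(1)}$, and Pohoata (2026) showed that this is sharp. Maldague, Wang and Zakharov (2025) obtained a small power saving in $\mathbb R^3$. Hunter et al. (2026) gave constructions in higher dimensions. We know of no earlier sharp Euclidean exponent in codimension at least two for flats of positive dimension, whether they avoid all other points or only earlier ones.

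**Borrowed Techniques** From Cohen, Pohoata and Zakharov we take phase-space boxes, uniformization, branching functions, and the plan of combining an initial estimate with a high–low inequality. The high–low method goes back to Roth (1972) and Guth, Solomon and Wang (2019). Our construction iterates the tangent-to-a-parabola identity also used by Hunter et al. and Pohoata. Our weight $\phi$ is a variant of Falconer's (1988) singular value function, and averaging over slices is a classical device of Marstrand and Mattila. The main additions are the induction with $\phi$, the count of heavy directions in Lemma 6, and the reduction to isotropic boxes in Lemma 3.

## 3 Problem Definition

Fix $d>k\ge1$ and a batch size $b$. The letter in the name k-Center is unrelated to our $k$.

The pool is a finite subset of the unit ball of $\mathbb R^d$, with a nonempty labelled subset $\mathbf s$. In each round a retraining rule supplies $W\in\mathbb R^{k\times d}$ with operator norm $\|W\|\le1$. The covering radius is
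$$\delta_{\mathbf s}(W)=\max_{x\text{ in the pool}}\ \min_{x'\in\mathbf s}|W(x-x')|.$$
k-Center-Greedy adds a maximizing point to $\mathbf s$, and does so $b$ times per round.

Let $N_b(\delta)$ be the largest possible number of queries made while the radius is at least $\delta$. The maximum is over pools, initial sets and retraining rules. The radius may rise again after retraining, and we count all such queries.

## 4 Method

### 4.1 The Cost of Retraining

Recall that $\gamma=d-(d-k)2^{-k}$.

**Theorem 1.** *For fixed $d>k\ge1$ and $b$, there is $c>0$ such that $N_b(\delta)\ge c\delta^{-\gamma}$ for all small $\delta$. For $b=1$, there are also a pool and a retraining rule on which every selection method needs $c\delta^{-(\gamma-k)}$ labels before the radius falls below $\delta$.*

**Theorem 2.** *If $d-k\ge7k2^k$, then for every $\varepsilon>0$, every $b$ and every $\delta\in(0,1)$,*
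$$N_b(\delta)\le C_{d,k,\varepsilon}\,\delta^{-\gamma-\varepsilon}.$$

Informally, one output can use tangents to a paraboloid to locate a point to accuracy $\delta^{1/2}$. A second output repeats this within the remaining cell and reaches $\delta^{3/4}$. After $k$ outputs the accuracy is $\delta^{1-2^{-k}}$. Appendix A turns this into a proof of Theorem 1. The rest of this section reduces Theorem 2 to four lemmas, also proved in the appendix.

### 4.2 Queries as Point–Flat Pairs

Put $m=d-k$. A *jet* is a triple $\omega=(y,z,A)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^{k\times m}$. It represents the point $(y,z)$ and the flat of slope $A$ through it. For a pair $(\omega,\omega')$, write $\Delta y=y'-y$, and similarly for other coordinates. Set
$$Z(\omega,\omega')=\Delta z-A\,\Delta y .$$
We use $|\cdot|$ for Euclidean and Frobenius norms, and $\sigma_1\ge\dots\ge\sigma_k$ for singular values. Implicit constants depend only on $m,k,\varepsilon$.

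For $u>0$ and an invertible $k\times k$ matrix $S$, define the box
$$B_\omega(u,S)=\{\omega':|\Delta y|\le u,\ |S^{-1}\Delta A|\le1,\ |S^{-1}Z|\le u\}.$$
The map $\omega'\mapsto(\Delta y/u,\ S^{-1}Z/u,\ S^{-1}\Delta A)$ takes it onto the *unit box* $B_0(1,I)$. This *rescaling* multiplies the value of $Z$ on every pair by $S^{-1}/u$. A constant dilate of a box is covered by $O(1)$ boxes of the original size.

In a sequence of jets, $\omega'\prec\omega$ means that $\omega'$ comes earlier. The sequence is *$T$-separated* if $|TZ(\omega,\omega')|\ge1$ whenever $\omega'\prec\omega$. Let $\mathcal N(T)$ be the greatest length of such a sequence in the unit box.

Fix $\varepsilon\in(0,1)$ and put
$$a_i=1+m2^{-i}+\varepsilon,\qquad \beta=m2^{-k},\qquad \Gamma=\sum_{i\le k}a_i=\gamma+k\varepsilon,\qquad \phi(T)=\prod_{i\le k}\max(1,\sigma_i(T))^{a_i}.$$
For $\beta\ge7k$ we will prove
$$\mathcal N(T)\lesssim\phi(T)\quad\text{for all }T\in\mathbb R^{k\times k}.\tag{1}$$

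This implies Theorem 2. For each counted query, choose an $m$-dimensional subspace of the current $\ker W$. By taking a maximal minor, write it as the graph of a matrix $A$ over some $m$ coordinates, with entries of modulus at most one. Split the queries according to those coordinates. Within a class, every earlier query $x'$ satisfies
$$\delta\le|W(x'-x)|=|W(0,Z)|\le|Z|.$$
Cover each class by $O(1)$ boxes $B_\omega(1,I)$ and apply (1) with $T=\delta^{-1}I$.

### 4.3 Bounding Separated Sequences

A *weighted sequence* is a finite sequence in the unit box with a positive multiple $\mu$ of counting measure on its terms. Its mass is $|\mu|$, and $\mu^2$ is the product measure on pairs $(\omega,\omega')$. For $T=\operatorname{diag}(T_1\ge\dots\ge T_k\ge1)$, call it *$T$-regular* if
$$\mu(B_\omega(u,S))\le 2\phi(uTS)/\phi(T)\quad\text{for all }\omega,u,S\text{ with }u\|S\|\le1 .$$
Assume $\beta\ge7k$ in Lemmas 1–3. First, a counterexample can be taken to be regular.

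**Lemma 1.** *Fix $m$. If (1) holds for $k-1$ and fails for $k$, there are $T$-regular, $T$-separated sequences of mass one with $T_k$ arbitrarily large.*

Regularity carries the absence of incidences at the finest scale up to coarser scales. A random pair would have $|Z|\le r$ with probability about $r^k$, and the next lemma gives a smaller power.

**Lemma 2.** *A $T$-regular, $T$-separated sequence satisfies, for all $r\ge1/T_k$,*
$$\mu^2\{\omega'\prec\omega,\ |Z|\le r\}\lesssim|\mu|\,r^{k+\varepsilon/2}.$$

Next we restrict to a random slice of the $y$-space, on which only boxes with scalar $S$ are needed.

**Lemma 3.** *Put $m'=\lceil\beta\rceil+2k+1$, $Q=k(m'+2)$ and $\kappa=\varepsilon/2$. Suppose the sequences in Lemma 1 exist. Then there is $C$ such that, for every $r\in(0,1)$, some weighted sequence of mass one with $y\in\mathbb R^{m'}$ satisfies*
$$\mu^2\{\omega'\in B_\omega(\rho,\rho I)\}\le C\rho^{Q+\kappa}\qquad(r\le\rho\le1),\tag{2}$$
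$$\mu^2\{\omega'\preceq\omega,\ |Z|\le r\}\le Cr^{k+\kappa}.\tag{3}$$

Finally, a sequence that is this spread out must have more incidences.

**Lemma 4.** *Fix $m',k\ge1$, $\kappa\in(0,1)$ and $C$, and put $Q=k(m'+2)$. For sufficiently small $r$, no weighted sequence of mass one satisfies both (2) and (3).*

For $k=0$, a separated sequence has at most one term. The condition $m\ge7k2^k$ persists when $k$ decreases. Lemmas 1, 3 and 4 therefore prove (1) by induction on $k$, and Theorem 2 follows.

## 5 Consequences and Limitations

In the range of Theorem 2, the smallest radius seen in $N$ greedy queries is at most $N^{-1/\gamma+o(1)}$. The exponent is optimal for every fixed batch size. For $d=4096$, the query exponents are as follows.

| Outputs $k$ | Frozen layer | Retrained layer |
|---|---|---|
| 2 | 2 | 3072.5 |
| 4 | 4 | 3840.25 |
| 6 | 6 | 4032.09375 |
| 10 | 10 | between 4092 and 4096 |

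Changing the selection rule helps little. For $b=1$, the second part of Theorem 1 shows that no method, including an exact k-Center solver, has an exponent below $\gamma-k$.

The same proofs give a geometric statement. In the range of Theorem 2, the longest sequence in the unit ball in which each point has a codimension-$k$ flat through it that is $\delta$-far from all earlier points has length $\delta^{-\gamma+o(1)}$.

We do not determine the exponent when $d-k<7k2^k$. There it lies in $[\gamma,d]$, an interval of length less than $7k$. The results are asymptotic in $\delta$ and worst-case over retraining rules. We do not claim that gradient descent produces the maps in Theorem 1.

## 6 Conclusion

Retraining changes the worst-case covering exponent of a linear layer from $k$ to $d-(d-k)/2^k$, once $d$ is large enough. About $\log_2 d$ outputs suffice to lose essentially all the benefit of reducing dimension. The remaining range of $d$, and batch sizes that grow as $\delta$ shrinks, are left open here.

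## A Proof for Theorem 1

**A separated sequence.** Put $h_j=\delta^{1-2^{-j}}$, so that $h_0=1$ and $h_j^2=\delta h_{j-1}$. For $1\le j\le k$, choose
$$v_j\in\{1,\dots,\lfloor h_{j-1}/(4h_j)\rfloor\}^m,\qquad \ell_j\in\{1,\dots,\lfloor1/\delta\rfloor\}.$$
For small $\delta$, the entries of $y^{(j)}=\sum_{i\ge j}h_iv_i$ lie in $(0,h_{j-1}/3]$. Define a bounded jet by
$$y=y^{(1)},\qquad z_j=|y^{(j)}|^2/h_{j-1}-\delta\ell_j,\qquad\text{row $j$ of }A=2y^{(j)}/h_{j-1}.$$
There are $\asymp\delta^{-k}h_k^{-m}=\delta^{-\gamma}$ choices. Order them lexicographically by $(\ell_1,v_1,\ell_2,v_2,\dots)$.

Let $\omega'\prec\omega$, and let $j$ be the first index with $(\ell_j',v_j')\ne(\ell_j,v_j)$. Then $\Delta y=\Delta y^{(j)}$, so
$$Z_j=|\Delta y|^2/h_{j-1}+\delta(\ell_j-\ell_j').$$
Both terms are nonnegative. Either $\ell_j>\ell_j'$ or $|\Delta y|\ge h_j/2$. Hence $|Z|\ge\delta/4$.

**Forcing the greedy choices.** Number the jets $(y_t,z_t,A_t)$ and put $\eta=\delta/(20\sqrt k)$. Move each $z_t$ by at most $\delta/40$ so that $c_t=z_t-A_ty_t$ is the center of a cube of the lattice $\eta\mathbb Z^k$. Then perturb the $A_t$ slightly and generically, keeping $y_t$ and $c_t$ fixed. The separation remains at least $\delta/8$.

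Choose $v\in\eta\mathbb Z^k$ of large constant length. The unlabelled points are $x_{t,i}=(y_t,z_t+iv)$ for $1\le i\le b$. The initial set consists of the $O(\delta^{-k})$ points $(0,w)$ with $w\in\eta\mathbb Z^k$ in a large fixed cube. In round $t$, use $W_t(y,z)=z-A_ty$.

Every image is within $\delta/40$ of the image of the initial set, with equality exactly at cube centers. Moreover,
$$W_tx_{t',i}=c_{t'}+iv+(A_{t'}-A_t)y_{t'}.$$
Since $y_{t'}\ne0$, genericity makes this a cube center only for $t'=t$. The $b$ images with $t'=t$ are at least $\delta/8$ from each other and from those with $t'<t$. By induction, round $t$ selects exactly $x_{t,1},\dots,x_{t,b}$, each at radius $\delta/40$. Scaling the pool, the maps and $\delta$ by constants proves the first claim.

**Arbitrary selection.** Keep only the original jets with all $\ell_j=1$. These $\asymp\delta^{-(\gamma-k)}$ jets satisfy $|Z|\ge\delta/4$ in both orders. Use their points as the pool, with one labelled initially. Let the rule return $z-Ay$ for any jet still unlabelled. The radius stays at least $\delta/4$ until every point is labelled. Scale as before. ∎

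## B Proof for Lemma 1

By packing, $\mathcal N$ is bounded on bounded sets. It depends only on the singular values of $T$ and is nondecreasing in them. Let $C_H$ be the supremum of $\mathcal N/\phi$ over $\|T\|\le H$. By assumption, $C_H\to\infty$. Choose $T$ with $\|T\|\le H$ and ratio at least $C_H/2$. We may take it diagonal with $T_1\ge\dots\ge T_k\ge1$.

Suppose $T_k\le L$. Split the unit box into $O_L(1)$ pieces on which $|T_kZ_k|\le1/2$. In each piece, deleting the last row gives a $2\operatorname{diag}(T_1,\dots,T_{k-1})$-separated sequence. The induction hypothesis gives $\mathcal N(T)/\phi(T)=O_L(1)$. Hence $T_k\to\infty$ as $H\to\infty$.

Give a longest $T$-separated sequence mass one. Its part in $B_\omega(u,S)$ rescales to a $uTS$-separated sequence. If $u\|S\|\le1$, that part has at most $C_H\phi(uTS)$ terms. Dividing by $\mathcal N(T)\ge C_H\phi(T)/2$ proves regularity. ∎

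## C Auxiliary Estimates

**Regularity.** We have $\phi(T)=\max_{0\le j\le k}\prod_{i\le j}\sigma_i(T)^{a_i}$, and the $a_i$ decrease. Since norms of exterior powers are submultiplicative, so is $\phi$. A $T$-regular $\mu$ has $|\mu|\le2$ and the following properties.

- **(R1)** For $K\ge1$, $K^{-\Gamma}\mu$ is $KT$-regular. For $\lambda\ge1$, $\mu$ is $X$-regular, where $X_i=\min(T_i,\lambda)$. This follows from $\phi(T)=\phi(TX^{-1})\phi(X)$.
- **(R2)** For $1/T_k\le u\le1$, the restriction of $u^{-\Gamma}\mu$ to a box $B_\omega(u,I)$ rescales to a $uT$-regular sequence.
- **(R3)** If $u\le1$, $\|S\|\lesssim1$ and $u\sigma_k(S)\ge1/T_k$, then, writing $\sigma_i=\sigma_i(S)$,
$$\mu(B_\omega(u,S))\lesssim\prod_i(u\sigma_i)^{a_i}\lesssim u^\Gamma\sigma_k^{a_k}(\sigma_1\cdots\sigma_{k-1})^{2\beta}.$$

To *localize at scale $u$*, cover the unit box by boundedly overlapping boxes $B_\omega(u',I)$ centered at slope zero, with $u\lesssim u'\le1$ and $u'\lesssim u$, and apply (R2). We choose the cover so that every subset of $(y,z)$-diameter $O(u)$ lies in one member.

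**Cells.** Define a partition $\mathcal D(u,S)$ as follows. Cut $y/u$ and $S^{-1}A$ into unit cubes. Let $A_0$ be the center of the $A$-cell, and cut $S^{-1}(z-A_0y)/u$ into unit cubes.

Since $\Delta(z-A_0y)=Z+(A-A_0)\Delta y$, each cell lies in a constant dilate of the box about any of its points. Replacing $A_0$ by a neighboring center changes $S^{-1}(z-A_0y)/u$ on a $y$-cell by a constant plus $O(1)$. Hence, for any fixed $w$, the conditions
$$|\Delta y|\lesssim u,\qquad|S^{-1}\Delta A|\lesssim1,\qquad|S^{-1}(Z-w)|\lesssim u\tag{4}$$
give each cell $O(1)$ partner cells, in either position of the pair.

In any partition where cells have at most $K$ partners, partnered pairs have mass at most $K\sum_R\mu(R)^2$. In particular, for a vector-valued function $v$, multiplying $s$ by $K\geq1$ increases $\mu^2\{|\Delta v|\le s\}$ by at most $O(K^{O(1)})$.

**Fourier tools.** We use three standard inequalities. Let $\nu$ be a finite positive measure on $\mathbb R^n$.

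- Esseen's inequality bounds the mass of any axis-parallel box with sides $O(l_i)$ by $O\big(\prod_i l_i\int_{|\xi_i|\le1/l_i}|\hat\nu|\big)$.
- For large fixed $N$, the exponential decay of Bessel kernels gives
$$\int|\hat\nu(\xi)|^2(1+|\xi|/\lambda)^{-N}d\xi\lesssim\lambda^n\,\nu^2\{|x-x'|\le1/\lambda\}.\tag{5}$$
- The double large sieve (Bombieri and Iwaniec, 1986) states that finite families in $\mathbb R^n$ with $|x_j|\le U_j$ and $|v_j|\le V_j$ satisfy
$$\Big|\sum_{x,v}c_xc'_ve^{ix\cdot v}\Big|^2\lesssim_n\prod_j(1+U_jV_j)\sum_{|x_j-\tilde x_j|\le1/V_j\ \forall j}|c_xc_{\tilde x}|\sum_{|v_j-\tilde v_j|\le1/U_j\ \forall j}|c'_vc'_{\tilde v}|.$$

Encode the flat of $\omega$ by $M=(A,\ z-Ay)$ and put $\bar y=(y,1)$. Then $Z=z'-M\bar y'=\Delta M\,\bar y'$. In the next two lemmas, $X=\operatorname{diag}(\lambda=X_1\ge\dots\ge X_k\ge1)$ and
$$\Xi=\{\xi:|\xi|\ge\lambda/2,\ |\xi_i|\le X_i\},\qquad\Theta=\{\theta:|\theta|=1,\ |\theta_i|\le2X_i/\lambda\}.$$

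**Lemma 5.** *For any $m$ and any weighted sequence, let $\nu$ be the image under $Z$ of $\mu^2$ restricted to $\omega'\prec\omega$, or to $\omega'\preceq\omega$. Then $\int_\Xi|\hat\nu|\lesssim\log(2\lambda)(\mathcal P\mathcal F_j)^{1/2}$ for $j=1,2$, where*
$$\mathcal P=\lambda^m\det X\ \mu^2\{|\Delta y|\le1/\lambda,\ |X\Delta z|\le1\},$$
$$\mathcal F_1=\lambda^k\int_\Theta\mu^2\{|\theta^\top\Delta M|\le1/\lambda\}\,d\theta,\qquad\mathcal F_2=\lambda^{k(m+1)-m}\mu^2\{|\Delta M|\le1/\lambda\}.$$

*Proof.* First let $\nu$ come from a product $\mu_1\times\mu_2$. Put $G(H)=\int e^{-i\langle H,M\rangle}d\mu_1$. Take a real Schwartz function $\chi$ with compact Fourier support and $\chi\ge1$ on the unit ball. For suitable unimodular $c(\xi)$, we have $\int_\Xi|\hat\nu|\le\int|F|\,d\mu_2$, where
$$F(y,z)=\chi(y)\int_\Xi c(\xi)e^{i\xi\cdot z}G(\xi\bar y^\top)\,d\xi .$$
The frequencies of $F$ are $O(\lambda)$ in $y$ and at most $X_i$ in $z_i$. Thus $F=F*\zeta$ for a normalized Schwartz bump $\zeta$ on the dual box. Cauchy–Schwarz gives $\int|F|\,d\mu_2\lesssim\|F\|_2\,\mathcal P(\mu_2)^{1/2}$. By Plancherel in $z$,
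$$\|F\|_2^2\asymp\int_\Xi\int\chi(y)^2|G(\xi\bar y^\top)|^2\,dy\,d\xi .$$

For $j=1$, write $\xi=l\theta$ and $v=l\bar y$. Then $dy\,d\xi=l^{k-1-m}dv\,d\theta$ with $l\asymp\lambda$. Applying (5) to the distribution of $\theta^\top M$ gives $\|F\|_2^2\lesssim\mathcal F_1(\mu_1)$.

For $j=2$, boundedness of $M$ gives $|G|^2\lesssim|G|^2*|\zeta'|$ for a fixed Schwartz function $\zeta'$. The image of $\chi^2dy\,d\xi$ under $(\xi,y)\mapsto\xi\bar y^\top$ gives the unit ball at $H$ mass $\lesssim\lambda^{-m}(1+|H|/\lambda)^{-N}$. Indeed, the last column fixes $\xi$ to within $O(1)$, and then $y$ is fixed to within $O(1/\lambda)$. Now (5) gives $\|F\|_2^2\lesssim\mathcal F_2(\mu_1)$.

To handle the order, bisect the sequence repeatedly. The relation $\prec$ is a disjoint union of products of sibling intervals, arranged in levels. The diagonal is one additional level. Both $\mathcal P$ and $\mathcal F_j$ are superadditive over disjoint pieces, so each level contributes $O((\mathcal P\mathcal F_j)^{1/2})$ by Cauchy–Schwarz. Level $l$ of $\prec$ has mass $O(2^{-l}|\mu|^2)$, while $\mathcal P,\mathcal F_j\gtrsim\lambda^{-O(1)}|\mu|^2$. Hence levels beyond $C\log(2\lambda)$ are negligible. ∎

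The next lemma shows that summing over all hyperplanes containing a typical flat costs no more than the bound for one hyperplane. We measure the distance between directions by the sine of their angle.

**Lemma 6.** *Let $\mu$ be $X$-regular and $\beta\ge7k$. For $1/\lambda\le s\le1$, put*
$$n(t)=\#\{i:X_i>t\},\qquad\Phi(s)=\exp\Big(-\int_{s\lambda}^\lambda a_{n(t)}\frac{dt}t\Big),\qquad h_\theta(\omega)=\mu\{\omega':|\theta^\top\Delta M|\le s\}.$$
*Then $h_\theta\lesssim\Phi(s)$ for $\theta\in\Theta$. For every $s$-separated $\Theta'\subset\Theta$ and $0<\eta\le1$,*
$$L:=\int\sum_{\theta\in\Theta'}\min\big(h_\theta/\Phi(s),\eta\big)\,d\mu\lesssim|\mu|\,\eta^{1-2(k-1)/\beta}.$$

Constant factors in the width or separation are harmless: split $\Theta'$ into boundedly many parts and increase $s$. For $s\asymp1$ the bound is trivial.

*Proof.* **One slab.** A slab $|\theta^\top(M-M_0)|\le s$ is covered, within the unit box, by $O(1)$ boxes $B_\omega(1,S)$ with $S^{-2}=I+s^{-2}\theta\theta^\top$. The numbers $\sigma_i(XS)^{-2}$ are the eigenvalues of $X^{-2}+vv^\top$, where $v=X^{-1}\theta/s$ and $|v|\lesssim1/(s\lambda)$.

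Let $n'(t)$ count the singular values of $XS$ above $t$. By interlacing, $n-n'\in\{0,1\}$. Measure subsets of $(0,\lambda)$ by $dt/t$. The set $\{n'<n\}$ has measure $\log(1/\det S)=\log(1/s)+O(1)$.

Weyl's inequality gives $\min(\sigma_i(XS),s\lambda)\gtrsim\min(X_i,s\lambda)$, so the part of this set below $s\lambda$ has measure $O(1)$. The set therefore equals $[s\lambda,\lambda]$ up to measure $O(1)$. Since
$$\log\phi(X)=\int_1^\infty\sum_{i\le n(t)}a_i\,\frac{dt}t,\tag{6}$$
and likewise for $XS$, regularity gives $h_\theta\lesssim\Phi(s)$.

**Two slabs.** Add a slab whose direction $\theta'\in\Theta$ is at distance $\rho\ge s$ from $\theta$. This adds $s^{-2}\theta'\theta'^\top$ to $S^{-2}$ and divides $\det S$ by a further factor $\asymp\rho/s$. By the same argument, the count drops again on a set of measure $\log(\rho/s)+O(1)$. Up to measure $O(1)$, this set lies in $[s\lambda,\lambda]$, where the count has already dropped once.

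The second drop costs $a_{n(t)-1}\ge a_{n(t)}+\beta$ in (6). As $a_{n(t)}$ is nondecreasing in $t$, the total cost is at least $\int_{s\lambda}^{\rho\lambda}(a_{n(t)}+\beta)\,dt/t-O(1)$. The intersection of the slabs thus has mass
$$\lesssim\Phi(s)^2\,\Phi(\rho)^{-1}(s/\rho)^\beta.\tag{7}$$

**Second moment.** Let $L^*<\infty$ be the supremum of $\Phi(s)^{-1}\sum_{\theta\in\Theta'}\int h_\theta\,d\mu$ over all admissible $s$ and $\Theta'$.

For $\theta,\theta'$ at distance $\asymp\rho$, expand $\int h_\theta h_{\theta'}d\mu$ as a count of triples, and fix the two outer jets. The middle jet lies in two slabs, so (7) applies. It exists only if the outer jets satisfy $|\vartheta^\top\Delta M|\lesssim\rho$, where $\vartheta$ is the point nearest $\theta$ in a maximal $\rho$-separated subset of $\Theta$. Each $\vartheta$ serves $O((\rho/s)^{2k-2})$ pairs of directions. All pairs at this distance therefore contribute $\lesssim\Phi(s)^2(s/\rho)^{\beta-2k+2}L^*$.

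Split the pairs at distance $Ks$, with $K\ge1$, and sum over dyadic $\rho$. For any $\eta>0$, Cauchy–Schwarz gives
$$L^2\lesssim|\mu|\big(K^{k-1}\eta L+K^{-(\beta-2k+2)}L^*\big).$$
Taking $K=1$ and $\eta$ a constant large enough to make the minimum inactive gives $L^*\lesssim|\mu|$. For $\eta\le1$, taking $K=\eta^{-2/\beta}$ finishes the proof. ∎

## D Proof for Lemma 2

First suppose $\mu$ is $X$-regular. For fixed $\omega$, the event defining $\mathcal P$ is covered by $O(1)$ boxes of size $(1/\lambda,\lambda X^{-1})$. Each has mass at most $2/\phi(X)$. By (6),
$$\mathcal P\lesssim|\mu|\frac{\lambda^m\det X}{\phi(X)}=|\mu|\exp\int_1^\lambda\big(m2^{-n(t)}-\varepsilon n(t)\big)\frac{dt}t .$$
Lemma 6, with $s=1/\lambda$ and $\eta=1$, gives
$$\mathcal F_1\lesssim|\mu|\,\lambda\Phi(1/\lambda)=|\mu|\exp\int_1^\lambda\big(-m2^{-n(t)}-\varepsilon\big)\frac{dt}t .$$
The main terms cancel, which is the reason for the choice of the $a_i$. Since $n(t)\ge1$ for $t<\lambda$, we get $\mathcal P\mathcal F_1\lesssim|\mu|^2\lambda^{-2\varepsilon}$.

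Now let $\mu$ be as in Lemma 2, and define $\nu$ using $\prec$. For dyadic $\lambda,K\ge1$, consider the region $\lambda/2\le|\xi|\le\lambda$, $|T^{-1}\xi|\le K/2$. If it is nonempty, then $X_i=\min(KT_i,\lambda)$ has $X_1=\lambda$, and the region lies in $\Xi$. By (R1) and Lemma 5, the integral of $|\hat\nu|$ over it is $\lesssim K^\Gamma|\mu|\lambda^{-\varepsilon}\log(2\lambda)$.

Let $\psi$ be a smooth probability density supported in the ball of radius $1/2$. Set $g=\nu*(\det T\,\psi(T\,\cdot))$. Rapid decay of $\hat\psi$ absorbs $K^\Gamma$, so $\int|\xi|^{\varepsilon/2}|\hat g|\lesssim|\mu|$. Separation gives $g(0)=0$, and hence $g(w)\lesssim|\mu||w|^{\varepsilon/2}$. For $r\ge1/T_k$,
$$\nu\{|w|\le r\}\le\int_{|w|\le2r}g\lesssim|\mu|\,r^{k+\varepsilon/2}.\qquad∎$$

## E Proof for Lemma 3

Fix $r$ and put $\tau=r^{Q+2}$. All scales below are at least a fixed power of $r$. Take $\mu$ from Lemma 1 with $T_k$ so large that (R2), (R3) and Lemma 2 apply at all of them. Write $a=a_k$.

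**Step 1: summing over directions.** Let $u,s,p\le1$, and let $\theta$ range over a $cs$-separated set. Suppose that
$$\|S_\theta\|\lesssim1,\qquad|\theta^\top S_\theta|\lesssim s,\qquad\sigma_k(S_\theta)\gtrsim s,\qquad|\det S_\theta|\lesssim sp .$$
Then
$$\sum_\theta\sum_{R\in\mathcal D(u,S_\theta)}\mu(R)^2\lesssim u^\Gamma s^ap^{2\beta-4k+4}.\tag{8}$$
Indeed, each cell has mass $\lesssim u^\Gamma s^ap^{2\beta}$ by (R3). After localizing at scale $u$, it also lies in a slab of direction $\theta$ and width $O(s)$. Apply (R1) and Lemma 6 with $X=s^{-1}I$, $\Phi(s)=s^a$ and $\eta=p^{2\beta}$. Summing over the localizing boxes gives (8).

**Step 2: mutual incidences.** Fix $u\le1$, $w\in\mathbb R^k$ and $1\ge s_1\ge\dots\ge s_k=s$. Put $p=s_1\cdots s_{k-1}$. We claim that
$$\mu^2\big\{|\Delta y|\lesssim u,\ \sigma_i(\Delta A)\lesssim s_i\ \forall i,\ |Z-w|\lesssim us,\ |\Delta A\,\Delta y|\lesssim us\big\}\lesssim u^\Gamma s^{a+2k-2}p^{2\beta-5k+3}.\tag{9}$$

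Approximate the $i$th left singular vector of $\Delta A$ by $\theta_i$ from a fixed $cs_i$-net, with $c$ small. Let $S^{-1}$ have rows $\theta_i^\top/s_i$. Then $|S^{-1}\Delta A|\lesssim1$ and $\sigma_i(S)\asymp s_i$. Each $\theta_k$ occurs in $O(p^{-(k-1)})$ of these matrices $S$.

For fixed $S$, the pair lies in cells $R,R'\in\mathcal D(u,S)$ that are partners under (4). Using the centers $y_0,A_0$ of $R$, define on both cells
$$\tilde y=(y-y_0)/u,\qquad\tilde A=S^{-1}(A-A_0),\qquad\tilde z=S^{-1}(z-A_0y)/u .$$
The first two are bounded. In the event (9), each of the vectors
$$\Delta\tilde z-\tilde A\,\Delta\tilde y,\qquad\Delta\tilde z-\tilde A'\Delta\tilde y$$
lies in a fixed box with sides $O(s/s_i)$. Let $\nu_{RR'}$ be their joint distribution under $\mu|_R\times\mu|_{R'}$. By Esseen's inequality, the contribution of $R\times R'$ is
$$\lesssim(s^{k-1}/p)^2\iint_{|\xi_i|,|\xi_i'|\le s_i/s}|\hat\nu_{RR'}(\xi,\xi')|\,d\xi\,d\xi'.\tag{10}$$

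Put $\lambda=(1+|\xi|^2)^{1/2}$, and define $\lambda'$ similarly. The only part of the phase involving both jets is $-\xi^\top\tilde A\tilde y'+\xi'^\top\tilde A'\tilde y$. Apply the double large sieve to the vectors $(-\tilde A^\top\xi,\tilde y)$ and $(\tilde y',\tilde A'^\top\xi')$. It gives
$$|\hat\nu_{RR'}|\lesssim(\lambda\lambda')^{m/2}\,c_R(\xi,\lambda')^{1/2}\,c_{R'}(\xi',\lambda)^{1/2},$$
where $c_R(\xi,\lambda')$ is the mass of pairs in $R^2$ with $|\Delta y|\lesssim u/\lambda'$ and $|\xi^\top S^{-1}\Delta A|\lesssim1$.

Set $S_\xi=S(I+\xi\xi^\top)^{-1/2}$. These pairs have $|S_\xi^{-1}\Delta A|\lesssim1$ and $|S^{-1}Z|\lesssim u$. Covering the possible values of $Z$ shows that each cell of $\mathcal D(u/\lambda',S_\xi)$ has $O(\lambda\lambda'^k)$ partners.

Since $|S^{-\top}\xi|\lesssim1/s$, we have $\sigma_k(S_\xi)\gtrsim s$. Also $\|S_\xi\|\lesssim1$, $|\theta_k^\top S_\xi|\le s$ and $|\det S_\xi|\asymp sp/\lambda$. Thus (8) gives
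$$\sum_S\sum_Rc_R(\xi,\lambda')\lesssim p^{-(k-1)}\,\lambda\lambda'^k\,(u/\lambda')^\Gamma s^a(p/\lambda)^{2\beta-4k+4}.$$
Using Cauchy–Schwarz and $\Gamma-k\ge m-\beta$, we obtain
$$\sum_S\sum_{R,R'\text{ partners}}|\hat\nu_{RR'}|\lesssim u^\Gamma s^ap^{2\beta-5k+5}(\lambda\lambda')^{-(\beta-4k+3)/2}.$$
This is integrable over $\mathbb R^k\times\mathbb R^k$ because $\beta\ge7k$. Substitution into (10) proves (9).

**Step 3: slicing.** Choose a uniformly random $m'$-dimensional subspace $V\subset\mathbb R^m$, with projection $P_V$. Cut $V^\perp$ into cubes of side $\tau$. For each cube, the jets whose $P_{V^\perp}y$ lies in it form a *slice*, with new jets $(P_Vy,z,A|_V)$. Within a slice, the new value of $Z$ differs from the old one by $O(\tau)$.

Put $q=m-m'$, so that $\Gamma-k-q\ge m'-\beta\ge3$. Classify pairs by the dyadic size $u$ of $\max(|\Delta y|,\tau)$. A pair lies in one slice with probability $O((\tau/u)^q)$. For $v\ge u$, (R3) gives
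$$\mu^2\{|\Delta y|\lesssim u,\ |Z|\lesssim v\}\lesssim u^{\Gamma-k}v^k.\tag{11}$$

*Pairs counted in (3).* By (11), those with $u\le r$, including the diagonal, have expected total mass $O(\tau^qr^{k+3})$ over all slices. For $u>r$, localize and apply Lemma 2. The expected mass is
$$\lesssim\sum_{u>r}(\tau/u)^qu^\Gamma(r/u)^{k+\kappa}\lesssim\tau^qr^{k+\kappa}.$$

*Pairs counted in (2).* By (11) with $v=1$, those with $u\le\tau/r$ contribute $O(\tau^qr^{Q+1})$. Every other such pair satisfies
$$u\lesssim\rho,\qquad|Z|\lesssim\rho^2,\qquad|\Delta A\,\Delta y|\lesssim u\rho .$$
Let $N$ be the restriction of $\Delta A$ to $(\Delta y)^\perp$. Choose dyadic $s_i\asymp\max(\rho,\sigma_i(N))$, with $s,p$ as in Step 2. The last inequality above implies $\sigma_i(\Delta A)\lesssim s_i$.

By rotational invariance, $V'=V\cap(\Delta y)^\perp$ is a uniform $(m'-1)$-dimensional subspace of $(\Delta y)^\perp$, independent of $|P_{V^\perp}\Delta y|$. Moreover,
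$$\Pr\big(|NP_{V'}|\le\rho\big)\lesssim\prod_i(\rho/s_i)^{m'-1}.$$
To see this, realize $V'$ as the column span of a Gaussian matrix $G$. The span is independent of $\|G\|$, so the probability is $O(\Pr(|NG|\le C\rho))$. In singular coordinates the entries of $NG$ are independent Gaussians, which gives the bound.

Cover $|Z|\lesssim\rho^2$ by $O((\rho/u)^k)$ balls of radius $u\rho$, and use (9). The expected contribution of $(u,s_1,\dots,s_k)$ is
$$\lesssim\Big(\frac\tau u\Big)^q\Big(\frac{\rho^k}{sp}\Big)^{m'-1}\Big(\frac\rho u\Big)^ku^\Gamma s^{a+2k-2}p^{2\beta-5k+3}.$$
The choice of $m'$ and the assumption $\beta\ge7k$ give
$$a+2k-2\le m'-1\le2\beta-5k+3 .$$
Up to constants, the expression is therefore largest at $u=s=\rho$ and $p=1$. Since $\Gamma+a=m+k+1+(k+1)\varepsilon$, its value there is $\tau^q\rho^{Q+(k+1)\varepsilon}$. The sum over $u$ is geometric, and the $s_i$ have $O(\log^k(2/\rho))$ choices. The total is $O(\tau^q\rho^{Q+\varepsilon})$.

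**Step 4: choosing a slice.** For a slice with restricted measure $\mu_U$, define, using its new jets,
$$\mathcal E_U=r^{-k-\kappa}\mu_U^2\{\omega'\preceq\omega,\ |Z|\le r\}+\sum_{\rho\in[r,1]\text{ dyadic}}\rho^{-Q-\kappa}\mu_U^2\{\omega'\in B_\omega(\rho,\rho I)\}.$$
By Step 3, some $V$ has $\sum_U\mathcal E_U\lesssim\tau^q$. There are $O(\tau^{-q})$ nonempty slices, so $\sum_U|\mu_U|^2\gtrsim\tau^q$. Hence some nonempty slice has $\mathcal E_U\lesssim|\mu_U|^2$. Normalizing it proves (2) and (3). ∎

## F Proof for Lemma 4

Suppose such sequences exist along $r\to0$.

**Step 1: uniformization.** Take $J$ partitions $\mathcal D(r^x,r^vI)$ with rational $(x,v)\in[0,2]^2$. Each has $r^{-O(1)}$ occupied cells. Discard terms in cells of mass below a sufficiently high power of $r$. Pigeonhole the dyadic masses of the $J$ cells containing each remaining term. This retains mass $\eta\gtrsim_J(\log(1/r))^{-J}$.

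Next, repeatedly delete any cell that retains less than a fraction $\eta/(2J)$ of its original mass. At most $\eta/2$ is lost. The surviving cells of each partition have equal masses up to logarithmic factors.

Let the list of partitions exhaust the rational pairs slowly, pass to a subsequence, and renormalize. Then (2) and (3) persist with $C=r^{-o(1)}$. Occupied cells have mass $r^{f(x,v)+o(1)}$, and their number is $r^{-f(x,v)+o(1)}$.

Comparing these covering numbers shows that $f$ extends to a nondecreasing $L$-Lipschitz function, for some constant $L$, with $f(0,0)=0$. Uniformly in $x,v$, every box $B_\omega(r^x,r^vI)$ has mass at most $r^{f(x,v)-o(1)}$. Those centered at surviving terms have mass $r^{f(x,v)+o(1)}$. By (2),
$$f(s,s)\ge(Q+\kappa)s\qquad(0\le s\le1).$$

**Step 2: choosing a box.** For small $h>0$, put $F_h(v)=f(v+h,v)-(Q+\kappa/2)v$ on $[0,1-h]$. Then $F_h(0)\le Lh$ and $F_h(v)\ge\kappa v/2$. Each level in $(Lh,2Lh)$ is last attained at some $v\in(0,4Lh/\kappa]$, and $F_h$ stays above that level afterwards.

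Since $F_h$ is Lipschitz, the points $v\le4Lh/\kappa$ after which $F_h$ never falls below $F_h(v)$ form a set of positive measure. By Fubini's and Rademacher's theorems, there is a point of differentiability $(x,v)$ of $f$ with $x>v>0$, $x+v<1$, $f(x,v)<\kappa/4$, and
$$f_B(s):=f(x+s,v+s)-f(x,v)\ge(Q+\kappa/2)s\qquad(0\le s\le1-x).\tag{12}$$
Define
$$f_P(s)=f(x+s,v)-f(x,v),\qquad f_M(s)=f(x,v+s)-f(x,v),\qquad D=f_P+f_M-f_B .$$
Differentiability gives $D(s)=o(s)$ as $s\to0$.

Restrict to a box $B_\omega(r^x,r^vI)$ centered at a surviving term, rescale, and normalize. Let $\nu$ be as in Lemma 5, using $\preceq$.

For $\rho=r^s$, cut the $(y,z)$-space into $\rho$-cubes, called point cells. Each has mass at most $r^{f_P(s)-o(1)}$. Their occupied number $N_P$ is at most $r^{-f_P(s)-o(1)}$. Indeed, boxes with exponents $(x+s,v)$ about one term from each cell overlap boundedly and lie in a constant dilate of the chosen box. In the same way, the $\rho$-cubes of $M$-space, called flat cells, satisfy these bounds with $f_M$ and $N_M$.

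**Step 3: a lower bound.** At least half the terms $\omega''$ have both of the following properties:

- the terms $\omega'\preceq\omega''$ in its point cell have mass at least $1/(4N_P)$;
- the terms $\omega\succeq\omega''$ in its flat cell have mass at least $1/(4N_M)$.

The resulting triples have mass at least $r^{f_P(s)+f_M(s)+o(1)}$. Each has $\omega'\preceq\omega$ and $|Z(\omega,\omega')|\lesssim\rho$. Given the outer terms, $\omega''$ has all three coordinates fixed to within $O(\rho)$, so it lies in $O(\rho^{-k})$ boxes of size $(\rho,\rho I)$. Each such box has mass at most $r^{f_B(s)-o(1)}$. Therefore, for a constant $C_1$,
$$\nu\{|w|\le C_1\rho\}\ge\rho^k\,r^{D(s)+o(1)}.\tag{13}$$

**Step 4: Fourier decay.** Apply Lemma 5 with $X=r^{-s}I$ and $\mathcal F_2$. The powers of $\lambda$ sum to $(m'+k)+(k(m'+1)-m')=Q$. Thus, for $0\le s\le1-x$,
$$\int_{|\xi|\asymp r^{-s}}|\hat\nu|\le r^{e(s)-o(1)},\qquad 2e(s)=f_P(s)+f_M(s)-Qs\ge D(s)+\kappa s/2,$$
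where the inequality uses (12).

Esseen's inequality and (13) now give $D(s)\ge\min_{s'\le s}e(s')$. Taking minima over $[0,1-x]$ gives $\min D\ge\frac12\min D$. Hence $D\ge0$, and so $e(s)\ge\kappa s/4$.

**Step 5: contradiction.** Let $g$ be the convolution of $\nu$ with a smooth probability density scaled to have support in the ball of radius $r^{1-x-v}$. Step 4 controls frequencies up to $r^{-(1-x)}$. Higher frequencies are negligible by rapid decay, because $v>0$. Hence $\int|\xi|^{\kappa/4}|\hat g|\le r^{-o(1)}$, and
$$|g(w)-g(0)|\le r^{-o(1)}|w|^{\kappa/4}.$$

Fix $s\in(0,1-x-v)$ with $D(s)<\kappa s/8$. By (13), the average of $g$ over a ball of radius $O(r^s)$ about zero is at least $r^{\kappa s/8+o(1)}$. Its oscillation there is at most $r^{\kappa s/4-o(1)}$. Thus $g(0)\ge r^{\kappa/8+o(1)}$.

Undoing the rescaling and normalization gives
$$\mu^2\{\omega'\preceq\omega,\ |Z|\le r\}\ge r^{2f(x,v)+k(1-x-v)+\kappa/8+o(1)}\ge r^{k+5\kappa/8+o(1)}.$$
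This contradicts (3). ∎
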